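\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\hD}{\hat\Delta}
\newcommand{\hi}{\hat\imath}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Attaining the Asymptotic Regret Bound in Finite Time:\\
A Square-Root Law for Gaussian Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic online learning in which each action returns Gaussian linear measurements of an unknown parameter $\theta$. This covers side observations with an arbitrary variance matrix, linear bandits and combinatorial semi-bandits. The optimal regret grows as $c^*(\theta)\log T$, and we ask whether $c^*(\theta)$ also controls the regret at finite horizons. Under strong observability, we show that one algorithm competes, up to logarithmic factors, with every exploration plan designed with knowledge of $\theta$, provided each play of the plan is charged its gap plus the square root of its statistical leverage. For $K$-armed linear bandits with unit noise and mean payoffs in $[0,1]$, this gives regret $O(c^*(\theta)\log(KT)\log T)$ at every horizon, with no additive term. Side observations of rank $k$ cost a further factor of order $\sqrt k$, which we prove to be unavoidable. For every observable feedback structure, we also obtain a single algorithm that attains the exact asymptotic constant and is nearly minimax optimal at every horizon.
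\end{abstract}

\section{Introduction}

In stochastic online learning, a learner pays for information by playing suboptimal actions. How much it must pay depends on what each action reveals about the others. Under bandit feedback an action reveals only its own payoff, and under graph-structured feedback it also reveals the payoffs of its neighbours \cite{MS11,ACDK15}. Wu, Gy\"orgy and Szepesv\'ari \cite{WGS15} introduced a finer model, in which action $i$ observes action $j$ with a variance $\sigma_{ij}^2$ that depends on the pair. In linear bandits \cite{LS17} and combinatorial semi-bandits \cite{CTPL15}, information is shared through a common parameter. In all these models the asymptotic lower bound on the regret is $c^*(\theta)\log T$, where $c^*(\theta)$ is the cost of the cheapest exploration plan that verifies the optimal action \cite{GL97}.

For ordinary bandits, a multiple of this bound is achievable at every horizon \cite{ACF02}. Once information is shared, much less is known. Many algorithms match the bound, or a multiple of it, as $T\to\infty$ \cite{WGS15,LS17,CMP17,TPRL20,KLVS21,APCSS22,WF23}. To our knowledge, for general linear bandits or variance matrices, every finite-time bound with leading factor $c^*(\theta)$, including that of \cite{LLWZZ21}, has further terms that are not controlled by $c^*(\theta)$. These terms can dominate until $T$ is exponentially large. The difficulty was pointed out in \cite{WGS15}: the cheapest plan may use actions whose small gaps the learner has not yet discovered. Marinov, Mohri and Zimmert \cite{MMZ22} showed that on some feedback graphs with $K$ actions a factor $\widetilde\Omega(K^{1/8})$ must be lost, and asked on which graphs the asymptotic bound is valid in finite time \cite{MMZ22b}. In best-arm identification, where all plays have the same known cost, this difficulty is absent and the asymptotic bound is attainable up to logarithms \cite{FJJR19}.

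In this paper we bound the price of not knowing which actions are cheap. The main step is an exchange argument: any part of an exploration plan can be replaced by direct comparisons of actions, at a cost proportional to the statistical leverage of the part removed. For linear bandits and semi-bandits the resulting price is a universal constant, so $c^*(\theta)$ controls the regret at all horizons up to logarithmic factors. With side observations of rank $k$ the price is of order $\sqrt k$, and this is sharp already in the model of \cite{WGS15}.

Section~\ref{sec:pre} defines the problem. Section~\ref{sec:lower} gives a finite-time lower bound and compares it with the asymptotic one. This comparison (Theorems~\ref{thm:law}, \ref{thm:bandit} and \ref{thm:sharp}) is our main contribution. Section~\ref{sec:algs} turns it into regret guarantees, using the phased designs of \cite{WKJ21,MMZ22} and a final test as in \cite{Kar16,LS17}. It also answers, up to logarithmic factors and a rounding term, two questions left open in \cite{WGS15}: it characterizes the minimax regret for every variance matrix and horizon, and it gives one algorithm that is both minimax and asymptotically optimal. Earlier, \cite{KC23} characterized the adversarial minimax regret of graphs at all horizons, and \cite{APCSS22} matched the asymptotic bound for general variances up to a constant. We conclude in Section~\ref{sec:conc}. The proofs are in the appendix.

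\section{Problem Formulation}
\label{sec:pre}

There are $K\ge2$ actions and a known horizon $T\ge3$. Action $i$ has a known vector $x_i\in\R^d$ and a known matrix $M_i$ with $d$ columns. Its mean payoff is $\ip{x_i}{\theta}$, where $\theta\in\R^d$ is unknown. In round $t$ the learner selects $i_t$ and observes $M_{i_t}\theta+Z_t$, where the $Z_t$ are independent standard Gaussian vectors. This is linear partial monitoring \cite{KLK20} with Gaussian noise. We call $P_i=M_i^\top M_i$ the \emph{information matrix} of action $i$. With the gaps $\Delta_i(\theta)=\max_j\ip{x_j-x_i}{\theta}$, the regret is
\[
R_T(\theta)=\E\sum_{t=1}^T\Delta_{i_t}(\theta).
\]
The following special cases will be used.
\begin{description}
\item[Independent side observations \cite{WGS15}:] $d=K$, $x_i$ is the $i$th unit vector, and $P_i=\diag(\sigma_{i1}^{-2},\dots,\sigma_{iK}^{-2})$ with $\sigma_{ij}\in(0,\infty]$.
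\item[Linear bandit:] $P_i=x_ix_i^\top/\sigma^2$, where the $x_i$ span $\R^d$ and $d\ge2$.
\item[Semi-bandit:] $x_i$ is the indicator of a set $S_i\subset\{1,\dots,d\}$, all these sets have the same size, and $P_i=\diag(x_i)/\sigma^2$.
\item[Side observations of rank $k$:] $P_i=x_ix_i^\top/\sigma^2+B_i$, where $B_i\succeq0$ and $\sum_iB_i$ has rank $k$. The learner sees its own payoff together with arbitrary further measurements in a $k$-dimensional subspace. Independent side observations with all $\sigma_{ii}\le\sigma$ have this form with $k\le K$.
\end{description}

\subsection{Notation}

We write $*$ for an optimal action, with ties broken in a fixed way, and $w_j=x_*-x_j$. Let $\Dmin=\min_{j\ne*}\Delta_j$, $\Dmax=\max_j\Delta_j$ and $\Theta=\{\theta:\Dmax\le1\}$. The minimax regret over $\Theta$ is $R_T^*$. The letter $C$ denotes universal constants that may change between occurrences.

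An \emph{allocation} is a vector $c\in[0,\infty)^K$, and $e_i$ denotes one play of action $i$. The length of $c$ is $|c|=\sum_ic_i$, and its information matrix is $V(c)=\sum_ic_iP_i$. With $\|v\|_V^2=v^\top Vv$, define
\[
\sd_c(w)=\sup\{\ip wv:\|v\|_{V(c)}\le1\}.
\]
When finite, this is the standard deviation of the least-squares estimate of $\ip w\theta$ under $c$, and that estimate is Gaussian and unbiased. The function $\sd_c$ satisfies the triangle inequality, and $\sd_c(w)\le s$ is equivalent to $ww^\top\preceq s^2V(c)$.

The problem is \emph{$\sigma$-observable} if for all $i,j$ some probability vector $q$ has $\sd_q(x_i-x_j)\le2\sigma$. We always assume this for some finite $\sigma$; it follows from the standing assumption $\min_i\sigma_{ij}\le\sigma$ of \cite{WGS15}. The problem is \emph{strongly $\sigma$-observable} if one can take $q=(e_i+e_j)/2$. This holds for strongly observable graphs with variance $\sigma^2$, and whenever $P_i\succeq x_ix_i^\top/\sigma^2$ for all $i$.

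\section{Lower Bounds}
\label{sec:lower}

We first recall the asymptotic bound. Suppose that the optimal action is unique. Call an allocation $c$ a \emph{certificate} for $\theta$ if $\sd_c(w_j)\le\Delta_j$ for all $j$, and let
\[
c^*(\theta)=2\inf\{\ip c\Delta: c\text{ is a certificate for }\theta\}.
\]
If an algorithm has sub-polynomial regret at every parameter in $\R^d$ with a unique optimal action, then \cite{GL97,LS17}
\begin{equation}
\label{eq:asy}
\liminf_{T\to\infty}R_T(\theta)/\log T\ge c^*(\theta).
\end{equation}
We use \eqref{eq:asy} only to interpret our results. For feedback graphs, $c^*$ is within a factor two of the linear program in \cite{WGS15}.

\subsection{A General Finite Time Lower Bound}

A learner that knows the gaps only to accuracy $\e$ must allow for a cost of $\Delta_i+\e$ each time it plays $i$. Accordingly, define
\[
D_\e(\theta)=\min\Big\{\sum_ic_i(\Delta_i+\e)\;:\;\sd_c(w_j)\le\Delta_j+\e\ \text{ for all }j\Big\},
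\]
\[
\Gamma_T(\theta)=\sup_{0<\e\le1}\min\{D_\e(\theta),T\e\},\qquad
\Gamma(\theta)=\sup_{0<\e\le1}D_\e(\theta).
\]
Programs of this kind appear in \cite{WKJ21,MMZ22}. The next theorem is the analogue in our model of a lower bound of \cite{MMZ22} for graphs.

\begin{theorem}
\label{thm:lb}
Let $\theta\in\R^d$ and $\e>0$, and let $\Lambda$ be the set of $\lambda$ with $|\ip{w_j}{\lambda-\theta}|\le2(\Delta_j+\e)$ for all $j$. Every algorithm satisfies
\[
\sup_{\lambda\in\Lambda}R_T(\lambda)\ge\min\Big\{\frac{T\e}4,\ \frac{D_\e(\theta)-16\e}{80}\Big\}.
\]
\end{theorem}

\begin{cor}
\label{cor:minimax}
For every $\theta\in\Theta$ we have $\Gamma_T(\theta)\le64R_T^*+1$. For independent side observations, this also holds with the minimax regret over $[0,1]^K$.
\end{cor}

\subsection{Comparison to the Asymptotic Lower Bound}

Section~\ref{sec:algs} shows that $\Gamma_T(\theta)$ is achievable up to logarithmic factors, for all $\theta$ at once. Since $\Gamma_T\le\Gamma$, it remains to compare $\Gamma$ with $c^*$. In this subsection, $\theta\in\Theta$ has a unique optimal action.

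One direction is easy. If $c$ is feasible for $D_\e$, then $(1+\e/\Dmin)^2c$ is a certificate, so $\Gamma\ge c^*/2$. In the other direction, a certificate is feasible for $D_\e$, but its cost increases by $\e|c|$, which can be arbitrarily larger than $c^*$. We show that the increase can be limited for all $\e$ at once. Define the \emph{leverage} of one play of action $i$ within $c$ by
\[
\tau_i(c)=\tr\big(V(c)^+P_i\big),
\]
where $V^+$ is the pseudoinverse. The leverages of all plays sum to $\sum_ic_i\tau_i(c)=\operatorname{rank}V(c)$.

\begin{theorem}[Square-root law]
\label{thm:law}
If the problem is strongly $\sigma$-observable, then every certificate $c$ satisfies
\[
\Gamma(\theta)\le2\sum_ic_i\Big(\Delta_i+2\sigma\sqrt{\tau_i(c)}\Big).
\]
If it is only $\sigma$-observable, the same holds with $(\sigma^2\tau_i(c))^{1/3}$ in place of $\sigma\sqrt{\tau_i(c)}$.
\end{theorem}

In a linear bandit, $\sigma\sqrt{\tau_i(c)}$ is the standard deviation of the estimated payoff of action $i$. A certificate must already make this about as small as $\Delta_i$, so the added charge is comparable to the gap itself. This leads to the following result.

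\begin{theorem}
\label{thm:bandit}
Consider a semi-bandit, or a linear bandit in which $|\ip{x_i}\theta|\le\ip{x_*}\theta$ for all $i$. Then
\[
c^*(\theta)/2\le\Gamma(\theta)\le25\,c^*(\theta).
\]
\end{theorem}

The condition on the linear bandit holds if the mean payoffs are nonnegative, or if the action set is symmetric about the origin. The constant does not depend on the dimension, the actions or the gaps.

With side observations, a play can have large leverage because of what it reveals about other actions. To state the consequence, let $c^\circ(\theta)$ be defined as $c^*(\theta)$, except that a play of the optimal action costs $\Dmin$ instead of zero. For graphs with self-loops, $c^\circ+\sigma^2/\Dmin$ is within a constant factor of $c^*+\sigma^2/\Dmin$, whose two terms form the benchmark of \cite{MMZ22}.

\begin{cor}
\label{cor:rank}
For side observations of rank $k$, every certificate $c$ satisfies
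$\Gamma(\theta)\le6\ip c\Delta+10\sigma\sqrt{(k+1)|c|}$. Consequently,
\[
\Gamma(\theta)\le6\sqrt{k+1}\,\big(c^\circ(\theta)+\sigma^2/\Dmin\big).
\]
\end{cor}

\subsection{The Square Root is Necessary}

Consider independent side observations on the actions $0,1,\dots,k$. Let $\sigma_{ii}=1$ for all $i$, let $\sigma_{ij}^2=k$ for distinct $i,j\ge1$, and let all other variances be infinite. These side observations have rank $k$. Fix $0<h\le1/2$. In the environment $\theta^0$, action $0$ has mean $1/2$ and all others have mean $1/2-h$. For $j\ge1$, obtain $\theta^j$ by raising the mean of $j$ to $1/2-h/\sqrt k$, and $\lambda^j$ by raising it to $1/2+h$.

\begin{theorem}
\label{thm:sharp}
Let $k\ge16$ and $T\ge k/h^2$. For all $j\ge1$,
\[
c^\circ(\theta^j)+1/\Dmin(\theta^j)\le9\sqrt k/h\qquad\text{and}\qquad c^*(\lambda^j)\le2/h.
\]
Nevertheless, for every algorithm with $\max_jR_T(\lambda^j)\le Th/8$, there is a $j\ge1$ such that both $R_T(\theta^j)$ and $R_T(\lambda^j)$ are at least $k/(512h)$.
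\end{theorem}

Any nearly minimax optimal algorithm meets the hypothesis once $T$ is polynomial in $k/h$. The environments $\theta^j$ therefore show that the factor $\sqrt k$ is necessary. Their optimal action has no side observations, so the loss comes from finding a cheap suboptimal action. The environments $\lambda^j$ show that plays of the optimal action must be charged: against $c^*$ alone, a factor of order $k$ can be lost.

\section{Algorithms}
\label{sec:algs}

We present two algorithms, both valid for every observable problem. They solve semidefinite programs, which we assume are solved exactly, and they stop when round $T$ is reached.

To convert allocations into plays we use the following theorem of \cite{SHS16}. Given positive semidefinite $n\times n$ matrices $A_i$ and $\eta\in(0,1)$, one can compute $y\ge0$ with $O(n/\eta^2)$ nonzero entries such that $\sum_iA_i\preceq\sum_iy_iA_i\preceq(1+\eta)\sum_iA_i$. For an allocation $c$ and costs $u\ge0$, apply it to the block-diagonal matrices $c_i\diag(P_i,u_i,1)$. This gives an allocation $c'$ with at most $Cd/\eta^2$ nonzero entries and
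\begin{equation}
\label{eq:round}
V(c')\succeq V(c),\qquad\ip{c'}u\le(1+\eta)\ip cu,\qquad|c'|\le(1+\eta)|c|.
\end{equation}
The instruction $\textsc{Sample}(c,u)$ plays each action $i$ exactly $\lceil c'_i\rceil$ times and returns the least-squares estimate of $\theta$ from these observations alone.

\subsection{An Algorithm Matching the Finite Time Bound}
\label{sec:alg1}

Algorithm~\ref{alg:one} repeatedly halves the accuracy $\e$, each time playing an empirical solution of the program $D_\e$. It follows the design of \cite{WKJ21}.

\begin{algorithm}[ht]
\caption{}
\label{alg:one}
\begin{algorithmic}[1]
\STATE Run $\textsc{Explore}(T,1/2)$. Then play an action $\hi$ with $\hD_{\hi}=0$ until the end.
\medskip
\STATE \textbf{Procedure} $\textsc{Explore}(n,\eta)$:
\STATE Set $\beta=864\,\eta^{-2}\log(Kn)$ and $\hD=0$.
\FOR{$\e=1,1/2,1/4,\dots$}
\STATE Set $u_i=\hD_i+\e$ for all $i$.
\STATE Let $c$ minimize $\ip cu$ subject to $\sd_c(x_i-x_j)\le u_i+u_j$ for all $i,j$.
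\STATE If $\e<1/n$ or $\beta\ip cu>n\e$, return \emph{unresolved}.
\STATE Set $\hat\theta=\textsc{Sample}(\beta c,u)$ and $\hD=\Delta(\hat\theta)$.
\STATE If $\hD_i\ge\e$ for all but one $i$, return \emph{resolved}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg1}
For every $\theta\in\Theta$, Algorithm~\ref{alg:one} satisfies
\[
R_T(\theta)\le C\big(\Gamma_T(\theta)\log(KT)+d\big)\log T.
\]
\end{theorem}

By Corollary~\ref{cor:minimax}, $\sup_{\theta\in\Theta}\Gamma_T(\theta)$ therefore determines the minimax regret at every horizon, up to logarithmic factors and the rounding term $d$. Combining Theorem~\ref{thm:alg1} with the comparison in Section~\ref{sec:lower} gives our main regret bounds.

\begin{cor}
\label{cor:main}
Let $\theta\in\Theta$ have a unique optimal action. For every $T\ge3$, Algorithm~\ref{alg:one} satisfies the following.
\begin{itemize}
\item[(i)] In a linear bandit with $\sigma=1$ and mean payoffs in $[0,1]$,
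\[
R_T(\theta)\le C\,c^*(\theta)\log(KT)\log T.
\]
\item[(ii)] In a semi-bandit, $R_T(\theta)\le C(c^*(\theta)\log(KT)+d)\log T$.
\item[(iii)] With side observations of rank $k$,
\[
R_T(\theta)\le C\Big(\sqrt{k+1}\,\big(c^\circ(\theta)+\sigma^2/\Dmin\big)\log(KT)+d\Big)\log T.
\]
\end{itemize}
\end{cor}

\subsection{A Minimax and Asymptotically Optimal Algorithm}
\label{sec:alg2}

To obtain the exact constant in \eqref{eq:asy}, Algorithm~\ref{alg:two} estimates the gaps at a lower confidence level. It then verifies the optimal action with a nearly optimal certificate.

\begin{algorithm}[ht]
\caption{}
\label{alg:two}
\begin{algorithmic}[1]
\STATE Input: $\eta\in(0,1/2]$. Set $n=2+\lceil\log T\rceil$.
\WHILE{$n<T$}
\STATE Run $\textsc{Explore}(n,\eta)$, and let $\hi$ satisfy $\hD_{\hi}=0$.
\IF{it returns \emph{resolved} and $\hat\theta$ has a certificate $c$ with $|c|\le n$ and $2\ip c\hD\le(1-\eta)^{-7}c^*(\hat\theta)$}
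\STATE Set $z=\sqrt{2\log(Tn)}$, $z'=\sqrt{2\log(Kn^2)}$ and $\gamma=(1+\eta)^2(z+z')^2$.
\STATE Set $\tilde\theta=\textsc{Sample}(\gamma c,\hD)$.
\STATE If $\ip{x_{\hi}-x_j}{\tilde\theta}\ge z\hD_j/\sqrt\gamma$ for all $j$, play $\hi$ until the end.
\ENDIF
\STATE Set $n\leftarrow n^2$.
\ENDWHILE
\STATE Run Algorithm~\ref{alg:one}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg2}
For every $\theta\in\Theta$, Algorithm~\ref{alg:two} satisfies
\begin{equation}
\label{eq:a}
R_T(\theta)\le C\eta^{-2}\big(\Gamma_T(\theta)\log(KT)+d\big)\log T.
\end{equation}
If the optimal action is unique and $c^0$ is a certificate with $2\ip{c^0}\Delta\le(1+\eta)c^*(\theta)$, then also
\begin{equation}
\label{eq:b}
R_T(\theta)\le(1+C\eta)c^*(\theta)\log T+C\eta^{-2}\big(\Gamma_T(\theta)(L+\log K)+d\big)L,
\end{equation}
where $L=\log\big((1+|c^0|)\log(KT)/(\eta\Dmin)\big)$.
\end{theorem}

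\begin{cor}
\label{cor:both}
(i) With $\eta=\frac12(\log T)^{-1/3}$, Algorithm~\ref{alg:two} satisfies
\[
\sup_{\theta\in\Theta}R_T(\theta)\le C\big((R_T^*+1)\log(KT)+d\big)\log^{5/3}T
\]
for every $T\ge3$. Moreover, $\limsup_{T\to\infty}R_T(\theta)/\log T\le c^*(\theta)$ for every $\theta\in\Theta$ with a unique optimal action.

(ii) In the setting of Corollary~\ref{cor:main}(i), for every $\eta\in(0,1/2]$,
\[
R_T(\theta)\le c^*(\theta)\Big((1+C\eta)\log T+C\eta^{-2}(L'+\log K)L'\Big),
\qquad L'=\log\frac{c^*(\theta)\log(KT)}{\eta\Dmin}.
\]
\end{cor}

In linear bandits, the term $c^*\log T$ thus dominates once $T$ is quasi-polynomial in $K$, $c^*$ and $1/\Dmin$. In the example of Theorem~\ref{thm:sharp}, it cannot dominate on all the $\theta^j$ until $T=\exp(\Omega(\sqrt k))$.

\begin{remark}
The bound $\Dmax\le1$ is needed only to bound the cost of the first phase, of rounding and of failure events. The gap estimates and the final test are valid without it. Algorithm~\ref{alg:two} therefore belongs to the class to which \eqref{eq:asy} applies.
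\end{remark}

\section{Conclusions and Open Problems}
\label{sec:conc}

We bounded the cost of discovering cheap informative actions in terms of leverage. In linear bandits and semi-bandits this cost is of the order of the asymptotic constant, which therefore controls the regret at every horizon. Side observations of rank $k$ multiply it by at most order $\sqrt k$, and no smaller power of $k$ is possible.

Several questions remain. We do not know whether the second logarithm in Corollary~\ref{cor:main}(i) can be removed. For exponentially large action sets, the factor $\log K$ is substantial and our algorithms are not efficient. It would also be interesting to find the analogue of leverage for nonlinear models.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:lower}}

We use the standard divergence decomposition. If $c$ is the vector of expected play counts under $\theta$ up to a bounded stopping time, then the KL-divergence from the law of the stopped history under $\theta$ to its law under $\lambda$ is $\frac12\|\lambda-\theta\|_{V(c)}^2$. By Pinsker's inequality, the total variation distance is at most $\frac12\|\lambda-\theta\|_{V(c)}$.

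\subsection{Proofs of Theorem~\ref{thm:lb} and Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $R$ be the supremum in the theorem, and assume $R<T\e/4$. Put $t=\lfloor4R/\e\rfloor+1\le T$, and let $c$ be the expected play counts in the first $t$ rounds under $\theta$. Then
\[
\sum_ic_i(\Delta_i+\e)\le R+t\e\le5R+\e.
\]
It suffices to show that $\sd_c(w_j)\le4(\Delta_j+\e)$ for all $j$, since then $16c$ is feasible for $D_\e$.

If this fails, some $v_0$ has $\|v_0\|_{V(c)}\le1$ and $\max_i|\ip{w_i}{v_0}|/(\Delta_i+\e)>4$. Rescaling $v_0$ gives a vector $v$ and an index $j$ with
\[
\|v\|_{V(c)}\le\tfrac14,\qquad|\ip{w_i}v|\le\Delta_i+\e\ \text{ for all }i,\qquad\ip{w_j}v=\Delta_j+\e.
\]
Both $\lambda_\pm=\theta\pm2v$ lie in $\Lambda$, and for every action $i$,
\[
\Delta_i(\lambda_+)+\Delta_i(\lambda_-)\ge\ip{w_i}{\lambda_+}+\ip{w_i-w_j}{\lambda_-}=2\Delta_i+\Delta_j+2\e.
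\]
The variables $Y_\pm=t^{-1}\sum_{s\le t}\min\{1,\Delta_{i_s}(\lambda_\pm)/\e\}$ therefore lie in $[0,1]$ and satisfy $Y_++Y_-\ge1$. The laws of the first $t$ rounds under $\lambda_\pm$ are within total variation $1/4$ of the law under $\theta$. Hence $R_T(\lambda_+)+R_T(\lambda_-)\ge t\e/2>2R$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For $\e\le1$, apply Theorem~\ref{thm:lb} to $\theta/16$ and $\e/16$. Every $\lambda\in\Lambda$ has $\ip{w_j}\lambda\in[-3/16,5/16]$ for all $j$, so $\Lambda\subset\Theta$. Since $D_{\e/16}(\theta/16)=16D_\e(\theta)$, we get
\[
R_T^*\ge\min\{T\e/64,\ (16D_\e(\theta)-\e)/80\},
\]
which proves the first claim.

For independent side observations, first shift $\theta/16$ so that its largest coordinate is $1/2$. Because $V(c)$ is diagonal, $v_0$ can be taken with support in $\{*,i\}$ for some $i$, and with $v_{0,*}\ge0\ge v_{0,i}$. Then $\|v\|_\infty\le|\ip{w_i}v|\le1/8$, so all three environments used above lie in $[0,1]^K$.
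\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

The following exchange lemma says that removing information of total leverage $W$ can be repaired with weight $W$, whatever the dimension. It uses the log-determinant optimality conditions familiar from \cite{KW60}.

\begin{lemma}
\label{lem:exchange}
Let $0\prec V_1\preceq V$, and let $Y_1,\dots,Y_K\succeq0$ satisfy $\tr(V^{-1}Y_j)\le1$. Put $W=\tr(V^{-1}(V-V_1))$. There are $a_j\ge0$ with $\sum_ja_j\le W$ such that $M=V_1+\sum_ja_jY_j$ satisfies $\tr(M^{-1}Y_j)\le2$ for all $j$.
\end{lemma}

\begin{proof}
After a change of basis we may assume $V=I$. Let $a\ge0$ maximize
\[
\log\det\Big(V_1+\sum_ja_jY_j\Big)-2\sum_ja_j.
\]
A maximizer exists because the first term grows only logarithmically. The optimality conditions give $\tr(M^{-1}Y_j)\le2$, with equality when $a_j>0$. Writing $A=\sum_ja_jY_j$, we obtain
\[
2\sum_ja_j=\tr(M^{-1}A)=\tr I-\tr(M^{-1}V_1).
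\]
Every positive definite $M$ satisfies $M^{-1}\succeq2I-M$. Together with $V_1\preceq I$, this gives
\[
\tr(M^{-1}V_1)\ge2\tr V_1-\tr(MV_1)\ge2\tr V_1-\tr M=\tr V_1-\tr A.
\]
Thus $2\sum_ja_j\le W+\tr A\le W+\sum_ja_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix $\e\in(0,1]$, a set of actions $J$ and $\delta\in(0,1)$. Let $c^\delta$ be obtained from $c$ by multiplying the coordinates in $J$ by $\delta$. We apply Lemma~\ref{lem:exchange} on the range of $V(c)$, which contains every $w_j$, with
\[
V=V(c),\qquad V_1=V(c^\delta),\qquad Y_j=\frac{w_jw_j^\top}{(\Delta_j+\e)^2}.
\]
The trace condition holds because $c$ is a certificate. We obtain weights with $\sum_ja_j\le\sum_{i\in J}c_i\tau_i(c)$ and $Y_j\preceq2M$ for all $j$.

By observability, there are probability vectors $q^j$ with $w_jw_j^\top\preceq4\sigma^2V(q^j)$. The allocation
\[
b=2c^\delta+\sum_j\frac{8\sigma^2a_j}{(\Delta_j+\e)^2}\,q^j
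\]
has $V(b)\succeq2M\succeq Y_j$ for all $j$, so it is feasible for $D_\e$.

Under strong observability $q^j=(e_*+e_j)/2$, and so $\sum_iq^j_i(\Delta_i+\e)\le\Delta_j+\e$. In general this sum is at most $2$. The $j$th term of $b$ therefore costs at most $2pa_j$, where $p=4\sigma^2/\e$ in the first case and $p=8\sigma^2/\e^2$ in the second. Choose $J=\{i:p\tau_i(c)<\e\}$ and let $\delta\to0$. This gives
\[
D_\e(\theta)\le2\sum_ic_i\big(\Delta_i+\min\{\e,p\tau_i(c)\}\big).
\]
The theorem follows from the inequalities $\min\{\e,4\sigma^2\tau/\e\}\le2\sigma\sqrt\tau$ and $\min\{\e,8\sigma^2\tau/\e^2\}\le2(\sigma^2\tau)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}

The infimum defining $c^*$ may require unboundedly many plays of the optimal action. The next two lemmas give nearly optimal certificates of controlled length. In both, the optimal action is unique.

\begin{lemma}
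\label{lem:cert}
(i) There is an allocation $\bar c$ with $\bar c_*=0$ and $2\ip{\bar c}\Delta=c^*$ such that $|\ip{w_j}v|\le\Delta_j\|v\|_{V(\bar c)}$ for all $j$ and all $v\in\ker P_*$.

(ii) If $|\ip{w_j}v|\le\Delta_j(\|v\|_{V(c)}+b\|v\|_{P_*})$ for all $j$ and $v$, then $(1+\eta)(c+b^2\eta^{-1}e_*)$ is a certificate for every $\eta>0$.

(iii) The hypothesis of (ii) holds for $c=\bar c$ and some finite $b$.
\end{lemma}

\begin{proof}
For (i), take a minimizing sequence of certificates. Their coordinates other than $*$ are bounded because $\Dmin>0$, so they have a limit point $\bar c$. For $v\in\ker P_*$ the certificate inequalities do not involve the coordinate $*$, and they pass to the limit. Part (ii) follows from $(s+t)^2\le(1+\eta)(s^2+t^2/\eta)$.

For (iii), write $v=v'+v''$ with $v'\in\ker P_*$ and $v''\perp\ker P_*$. By (i),
\[
|\ip{w_j}v|\le\Delta_j\|v\|_{V(\bar c)}+\Delta_j\|v''\|_{V(\bar c)}+|\ip{w_j}{v''}|.
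\]
The Euclidean norm of $v''$ is at most a fixed multiple of $\|v\|_{P_*}$, which gives the claim.
\end{proof}

\begin{lemma}
\label{lem:short}
Consider a linear bandit as in Theorem~\ref{thm:bandit} with $\sigma=1$, and put $G=c^*/2$. Then $G\ge(d-1)/\Dmax$. For each $\eta\in(0,1/2]$ there is a certificate $\tilde c$ with
\[
\ip{\tilde c}\Delta\le\frac{1+\eta}{1-\eta}\,G,\qquad
\tilde c_*=8(1+\eta)\frac{G^2}{\eta^2},\qquad
|\tilde c|\le9(1+\eta)\frac{G^2}{\eta^2}.
\]
\end{lemma}

\begin{proof}
Let $\mu=\ip{x_*}\theta$. By assumption $0<\Dmax\le2\mu$. Put $U=x_*^\perp=\ker P_*$ and $\bar V=V(\bar c)$. Lemma~\ref{lem:cert}(i) says that
\begin{equation}
\label{eq:U}
\ip{x_j}v^2\le\Delta_j^2\|v\|_{\bar V}^2\qquad\text{for all $j$ and all }v\in U.
\end{equation}
Since the $x_j$ span $\R^d$, the form $\bar V$ is positive definite on $U$. Let $v_1,\dots,v_{d-1}$ be a $\bar V$-orthonormal basis of $U$. Then \eqref{eq:U} gives $\sum_l\ip{x_j}{v_l}^2\le\Delta_j^2$, and so
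\[
d-1=\sum_j\bar c_j\sum_l\ip{x_j}{v_l}^2\le\sum_j\bar c_j\Delta_j^2\le G\Dmax.
\]
This proves the first claim, and shows that $1/\mu\le2G$.

Let $c'$ be $\bar c$ with the coordinates in $J=\{j:\Delta_j<\eta/G\}$ set to zero. Then $|c'|\le G^2/\eta$. For $v\in U$, \eqref{eq:U} gives
\[
\|v\|_{\bar V}^2-\|v\|_{V(c')}^2\le\sum_{j\in J}\bar c_j\Delta_j^2\,\|v\|_{\bar V}^2\le\eta\|v\|_{\bar V}^2.
\]
Hence $c=c'/(1-\eta)$ satisfies $|c|\le2G^2/\eta$, and $\|v\|_{\bar V}\le\|v\|_{V(c)}$ on $U$.

Write an arbitrary $v\in\R^d$ as $v'+s\theta/\mu$, where $s=\ip{x_*}v$ and $v'\in U$. Note that $|s|=\|v\|_{P_*}$. The assumption on the payoffs gives $\|\theta/\mu\|_{V(c)}\le\sqrt{|c|}$. Therefore
\[
|\ip{w_j}v|\le\Delta_j\|v'\|_{V(c)}+\frac{|s|\Delta_j}\mu
\le\Delta_j\Big(\|v\|_{V(c)}+|s|\big(\sqrt{|c|}+1/\mu\big)\Big).
\]
Both $\sqrt{|c|}$ and $1/\mu$ are at most $G\sqrt{2/\eta}$. Lemma~\ref{lem:cert}(ii) with $b^2=8G^2/\eta$ now gives $\tilde c$. The bound on its length uses $2/\eta\le1/\eta^2$.
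\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
The lower bound was shown in Section~\ref{sec:lower}. Both $\Gamma$ and $c^*$ are proportional to $\sigma^2$, so we take $\sigma=1$.

\emph{Linear bandits.} Take $\tilde c$ from Lemma~\ref{lem:short} with $\eta=1/2$. Then $\ip{\tilde c}\Delta\le3G$, $\tilde c_*=48G^2$ and $|\tilde c|\le54G^2$. Moreover,
\[
\sqrt{\tau_i(\tilde c)}=\sd_{\tilde c}(x_i)\le\sd_{\tilde c}(w_i)+\sd_{\tilde c}(x_*)\le\Delta_i+\tilde c_*^{-1/2}.
\]
Theorem~\ref{thm:law} gives
\[
\Gamma\le6\ip{\tilde c}\Delta+4|\tilde c|\,\tilde c_*^{-1/2}\le18G+32G=25c^*.
\]

\emph{Semi-bandits.} Let $c$ be any certificate, $G=\ip c\Delta$, $F_j=S_j\setminus S_*$ and $n_l=\sum_{i:l\in S_i}c_i$. The variance $\sd_c(w_j)^2$ is the sum of $1/n_l$ over $F_j$ and $S_*\setminus S_j$. In particular, $\sum_{l\in F_j}1/n_l\le\Delta_j^2$. Since all the sets have the same size,
\begin{equation}
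\label{eq:size}
|S_*\setminus S_j|=|F_j|=\sum_ic_i\sum_{l\in F_i\cap F_j}\frac1{n_l}
\le\sum_ic_i\min\{\Delta_i^2,\Delta_j^2\}\le G\Delta_j.
\end{equation}
Fix $\e$, let $J=\{i:\Delta_i<\e\}$, and define $c^\delta$ as in the proof of Theorem~\ref{thm:law}. Apply Lemma~\ref{lem:exchange} on the coordinates in $\bigcup_jF_j$, to the restrictions of $V(c)$, $V(c^\delta)$ and $Y_j=P_j/(\Delta_j+\e)^2$. Here
\[
\sum_ja_j\le W\le\sum_{i\in J}c_i\Delta_i^2\le\e\sum_{i\in J}c_i\Delta_i.
\]
Consider the allocation
\[
b=4c^\delta+\sum_j\frac{4a_j}{(\Delta_j+\e)^2}\,e_j+\frac G{2\e}\,e_*.
\]
The coordinates in $F_j$ contribute at most $(\Delta_j+\e)^2/2$ to $\sd_b(w_j)^2$, by the lemma. Those in $S_*\setminus S_j$ contribute at most $2\e\Delta_j\le(\Delta_j+\e)^2/2$, by \eqref{eq:size}. Thus $b$ is feasible for $D_\e$. Letting $\delta\to0$,
\[
D_\e\le8\sum_{i\notin J}c_i\Delta_i+4\sum_{i\in J}c_i\Delta_i+G/2\le9G.
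\]
Taking the infimum over $c$ gives $\Gamma\le9c^*/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
Let $c'=c+|c|e_*$ and $V=V(c')$. This is a certificate of the same cost and twice the length. It satisfies $\sd_{c'}(x_i)\le\Delta_i+\sigma/\sqrt{|c|}$ for all $i$. With $s_i=\tr(V^+B_i)$, we have
\[
\sigma\sqrt{\tau_i(c')}\le\sd_{c'}(x_i)+\sigma\sqrt{s_i}.
\]
The matrix $\sum_ic'_iB_i$ has rank at most $k$ and is dominated by $V$, so $\sum_ic'_is_i\le k$. By the Cauchy--Schwarz inequality,
\[
\sum_ic'_i\,\sigma\sqrt{\tau_i(c')}\le\ip c\Delta+2\sigma\sqrt{|c|}+\sigma\sqrt{2k|c|}
\le\ip c\Delta+\sigma\sqrt{6(k+1)|c|}.
\]
Theorem~\ref{thm:law} gives the first claim, as $4\sqrt6\le10$. For the second, use $2\sigma\sqrt{|c|}\le|c|\Dmin+\sigma^2/\Dmin$. Both $\ip c\Delta$ and $|c|\Dmin$ are at most $\sum_ic_i\max\{\Delta_i,\Dmin\}$, whose infimum over certificates is $c^\circ/2$.
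\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Under $\theta^j$ we have $\Dmin=h/\sqrt k$. The allocation $(2k/h^2)(e_0+e_j)$ estimates the gap of $j$ with variance $h^2/k$, and each other gap with variance at most $h^2$. It is therefore a certificate, and $c^\circ(\theta^j)\le8\sqrt k/h$. Under $\lambda^j$, any $c_0>1/h^2$ together with a sufficiently large $c_j$ is a certificate, so $c^*(\lambda^j)\le2/h$.

Let $m=\lfloor k/(32h^2)\rfloor\ge k/(64h^2)$. Stop the run after the $m$th play of a nonzero action, or at time $T$ if this comes first. Let $E$ be the event that $m$ such plays occur, and let $N_j$ count the plays of $j$ in the stopped run. Choose $j\ge1$ with $\E_{\theta^0}N_j\le m/k$. Under $\theta^0$, the expected total precision on coordinate $j$ is then at most $2m/k\le1/(16h^2)$. The law of the stopped run under $\theta^0$ is therefore within total variation $1/4$ of its law under $\lambda^j$, and within $1/8$ of its law under $\theta^j$.

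Outside $E$, action $0$ is played at least $T/2$ times, which costs at least $Th/2$ under $\lambda^j$. Hence $\Pr_{\lambda^j}(E)\ge3/4$, and $\Pr_{\theta^0}(E)\ge1/2$. For $F=\{N_j\le m/2\}$, Markov's inequality gives $\Pr_{\theta^0}(F^c)\le2/k\le1/8$. It follows that
\[
\Pr\nolimits_{\theta^j}(E\cap F)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14,\qquad
\Pr\nolimits_{\lambda^j}(E\cap F)\ge\tfrac34-\tfrac18-\tfrac14>\tfrac14.
\]
On $E\cap F$ there are at least $m/2$ plays outside $\{0,j\}$, each with gap at least $h$ in both environments. Both regrets are at least $mh/8\ge k/(512h)$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg1}}

Gaps are nonnegative, so in upper bounds we may let every call to \textsc{Explore} or \textsc{Sample} run to completion, even beyond round $T$.

\begin{proposition}
\label{prop:explore}
Let $\theta\in\Theta$, $n\ge2$ and $\eta\le1/2$. A call to $\textsc{Explore}(n,\eta)$ has expected regret at most $C\eta^{-2}(\Gamma_n\log(Kn)+d)\log n$. On an event $\mathcal G$ of probability at least $1-1/(Kn^2)$, the following hold.
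\begin{itemize}
\item[(i)] In every phase, $\frac12(\Delta_i+\e)\le u_i\le\frac32(\Delta_i+\e)$ for all $i$, and $\ip cu\le6D_\e$.
\item[(ii)] If the call returns \emph{resolved}, then $\theta$ and $\hat\theta$ have the same unique optimal action, $|\hD_i-\Delta_i|\le\eta\Delta_i$ for all $i$, and $c^*(\theta)\le C\Gamma_n$.
\item[(iii)] A phase that takes samples with $\e\le\Dmin/2$ returns \emph{resolved}.
\end{itemize}
\end{proposition}

\begin{proof}
At most $1+\log_2n\le n$ phases take samples. Let $\mathcal G$ be the event that in each of them
\[
|\ip{x_i-x_j}{\hat\theta-\theta}|\le\frac\eta{12}(u_i+u_j)\qquad\text{for all }i,j.
\]
Given the earlier phases, each error is a centred Gaussian with standard deviation at most $(u_i+u_j)/\sqrt\beta$. A union bound over phases and ordered pairs gives $\Pr(\mathcal G^c)\le nK^2e^{-\beta\eta^2/288}=1/(Kn^2)$.

(i) The bounds on $u$ hold for $\e=1$, since $u_i=1$ and $\Delta_i\le1$. Suppose that they hold in a phase that takes samples. On $\mathcal G$, the error for the pair $(i,j)$ is at most $\frac\eta8(\Delta_i+\Delta_j+2\e)$. In $\hD_i=\max_j\ip{x_j-x_i}{\hat\theta}$, every term is therefore at most $\Delta_i+\frac\eta8(\Delta_i+2\e)$, and the term $j=*$ is at least $\Delta_i-\frac\eta8(\Delta_i+2\e)$. Thus
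\begin{equation}
\label{eq:gaps}
|\hD_i-\Delta_i|\le\frac\eta2\Big(\Delta_i+\frac\e2\Big),
\end{equation}
which gives the bounds on $u$ in the next phase. If $b$ attains $D_\e$, then $\sd_{4b}(w_i)\le u_i$ for all $i$. So $4b$ is feasible in the phase, and $\ip cu\le4\ip bu\le6D_\e$. Every phase that takes samples consequently satisfies
\begin{equation}
\label{eq:phase}
\ip cu\le\min\{6D_\e,n\e\}\le6\Gamma_n.
\end{equation}

(ii) By \eqref{eq:gaps}, $\hD_i\ge\e$ implies $\Delta_i\ge\e/2$, and then $|\hD_i-\Delta_i|\le\eta\Delta_i$. The one remaining action must be optimal for both $\theta$ and $\hat\theta$. For $j\ne*$, the last allocation satisfies $\sd_c(w_j)\le\frac32(\Delta_j+2\e)\le8\Delta_j$. Hence $64c$ is a certificate, and $c^*\le256\ip cu\le C\Gamma_n$.

(iii) If $\Delta_i\ge2\e$, then \eqref{eq:gaps} gives $\hD_i\ge\frac34\Delta_i-\e/8\ge\e$.

It remains to bound the regret. On $\mathcal G$ we have $\Delta\le2u$, so by \eqref{eq:round} and \eqref{eq:phase} a phase costs at most $18\beta\Gamma_n+Cd/\eta^2$. In all cases $u_i\ge\e$, so a phase that takes samples has $\beta|c|\le n$ and lasts at most $2n+Cd/\eta^2$ rounds. The event $\mathcal G^c$ therefore contributes at most $Cd/\eta^2$ to the expected regret.
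\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg1}]
By Proposition~\ref{prop:explore}, only the final plays of $\hi$ remain to be bounded. The event $\mathcal G^c$ contributes at most $1$. On $\mathcal G$, these plays cost nothing if the call is resolved. Otherwise $u_{\hi}=\e$ in the last phase, so $\Delta_{\hi}\le\e$ by part (i). In that case either $T\e<1$, or $T\e<6\beta D_\e$ and hence $T\e\le6\beta\Gamma_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Combine Theorem~\ref{thm:alg1} with Theorem~\ref{thm:bandit} and Corollary~\ref{cor:rank}. In case (i), Lemma~\ref{lem:short} gives $c^*\ge2(d-1)\ge d$, which absorbs the additive term.
\end{proof}

\section{Proofs for Section~\ref{sec:alg2}}

\begin{proof}[Proof of Theorem~\ref{thm:alg2}]
Let $n_1,\dots,n_A$ be the successive values of $n$, so that $T\le n_A\le T^2$. Stage $a<A$ is the $a$th pass through the loop, and stage $A$ is the call to Algorithm~\ref{alg:one}. Put
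\[
\psi(n)=\eta^{-2}\big(\Gamma_T\log(Kn)+d\big)\log n,
\]
and note that $\psi(n^2)\ge2\psi(n)$. Given that it is reached, stage $A$ has expected regret at most $C\psi(n_A)$. Now condition on reaching a stage $a<A$, and write $n=n_a$. Its call to \textsc{Explore} has expected regret at most $C\psi(n)$. Let $\mathcal G$ be the good event of this call. There are three further costs.

\emph{Committing to a suboptimal action.} Given the past, the statistic $\ip{x_{\hi}-x_j}{\tilde\theta}$ is Gaussian with standard deviation at most $\hD_j/\sqrt\gamma$. If $\hi$ is suboptimal, the statistic for $j=*$ has negative mean. The test then accepts with probability at most $e^{-z^2/2}=1/(Tn)$, which contributes at most $1$ to the regret.

\emph{A test outside $\mathcal G$.} A test lasts at most $2\gamma n+Cd/\eta^2$ rounds. Since $n\ge\log T$, we have $\gamma\le CKn$. As $\Pr(\mathcal G^c)\le1/(Kn^2)$, this contributes at most $Cd/\eta^2$.

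\emph{A test on $\mathcal G$.} Here $(1-\eta)\Delta\le\hD\le(1+\eta)\Delta$. Multiplying by $(1-\eta)^{-2}$ turns a certificate for either of $\theta$ and $\hat\theta$ into a certificate for the other, and multiplies its cost by at most $(1-\eta)^{-3}$. Hence
\begin{equation}
\label{eq:stable}
(1-\eta)^3c^*(\theta)\le c^*(\hat\theta)\le(1-\eta)^{-3}c^*(\theta).
\end{equation}
By \eqref{eq:round}, the test costs at most $(1+C\eta)\gamma c^*(\theta)/2+Cd/\eta^2$. The inequality $(z+z')^2\le(1+\eta)(z^2+z'^2/\eta)$ gives $\gamma\le2(1+C\eta)\log T+C\eta^{-1}\log(Kn)$. Also $c^*(\theta)\le C\Gamma_T$, by Proposition~\ref{prop:explore}(ii). The cost of the test is therefore at most
\[
(1+C\eta)c^*(\theta)\log T+C\psi(n).
\]
The $j$th statistic has mean $\Delta_j$ and standard deviation at most $\Delta_j/(z+z')$, and its threshold is at most $z\Delta_j/(z+z')$. So this test rejects with probability at most $Ke^{-z'^2/2}=n^{-2}$.

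Let $\nu$ be the total number of tests run on the good events of their stages. All but the last of them reject, so $\E\nu\le1+\sum_an_a^{-2}\le1+1/\log T$. Moreover, $\nu=0$ unless the optimal action is unique and $c^*\le C\Gamma_T$. Summing over the stages gives
\begin{equation}
\label{eq:sum}
R_T(\theta)\le(1+C\eta)c^*\log T+C\sum_{a\le A}\Pr(\text{stage $a$ is reached})\,\psi(n_a),
\end{equation}
where the first term is present only if the optimal action is unique and $c^*\le C\Gamma_T$. The sum is at most $2\psi(T^2)$, which proves \eqref{eq:a}.

For \eqref{eq:b}, let
\[
n_0=\Big(\frac{C_0(1+|c^0|)\log(KT)}{\eta^2\Dmin}\Big)^2
\]
with a large universal constant $C_0$. Then $n_1\le n_0$ and $\log n_0\le CL$. Consider a stage $a<A$ with $n=n_a\ge n_0$, on its good event. Since $c^0$ is feasible for $D_\e$, we have $D_\e\le2|c^0|$. Also $\log(Kn)\le\sqrt n\log(KT)$. Thus every phase with $\e>\Dmin/4$ has $\e\ge1/n$ and
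\[
\beta\ip cu\le12\beta|c^0|\le n\e.
\]
By Proposition~\ref{prop:explore}(iii), the call is resolved. The allocation $(1-\eta)^{-2}c^0$ is a certificate for $\hat\theta$ of length at most $n$. By \eqref{eq:stable}, twice its cost is at most $(1-\eta)^{-4}c^*(\theta)\le(1-\eta)^{-7}c^*(\hat\theta)$. So the test is run.

Stage $a+1$ is therefore reached with probability at most $2n_a^{-2}=2/n_{a+1}$ whenever $n_a\ge n_0$. All other stages have parameter at most $n_0^2$. The sum in \eqref{eq:sum} is at most
\[
2\psi(n_0^2)+\sum_a\frac{2\psi(n_a)}{n_a}\le C\eta^{-2}\big(\Gamma_T(L+\log K)+d\big)L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
The worst-case bound in (i) follows from \eqref{eq:a} and Corollary~\ref{cor:minimax}. For fixed $\theta$, Lemma~\ref{lem:cert} gives a certificate with $2\ip{c^0}\Delta=(1+\eta)c^*$ and $|c^0|=O(1/\eta)$. Also $\Gamma_T$ is at most twice the length of any fixed certificate. Hence $L=O(\log\log T)$, and \eqref{eq:b} gives
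\[
R_T(\theta)\le c^*\log T+O\big((\log T)^{2/3}(\log\log T)^2\big).
\]
For (ii), apply Lemma~\ref{lem:short} with $\eta/3$. It gives a certificate with $2\ip{c^0}\Delta\le(1+\eta)c^*$ and $|c^0|\le C(c^*/\eta)^2$. Since $c^*\ge d\ge2$, we have $L\le CL'$. Now use $\Gamma_T\le25c^*$ in \eqref{eq:b}.
\end{proof}

\end{document}
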